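# How Many Factors Can Nonrandom Structured Missingness Erase? Sharp Limits for Fixed-Rank Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

**Objectives:** Tan et al. (2025) impute a noisy low-rank matrix from uniformly sampled rows and columns, and report by simulation that their method tolerates a nonrandom choice of rows. We determine how far any method can tolerate such a choice.

**Materials and Methods:** The observed rows and columns are selected by a rule that sees either the signal alone or the noise as well. The rank $r$ is fixed and known. Sporadic missingness is independent of the data, with an unknown rank-one probability matrix whose entries are comparable.

**Results:** Consider a $p\times p$ matrix with $r$ standard Gaussian factors, standard Gaussian noise and a constant sporadic rate. Suppose $\lfloor p^\gamma\rfloor$ rows and as many columns are observed, where $0<\gamma<1$ and $4/\gamma$ is not an integer. Under the worst rule, the optimal mean squared error per entry tends to exactly $\min\{r,\lfloor4/\gamma\rfloor-4\}$. If the rule cannot see the noise, the limit is $\min\{r,2\lfloor2/\gamma\rfloor-4\}$. We also find the minimax rates, up to constants and for a truncated loss, over bounded matrices of rank at least two with incoherent, well-spread singular vectors.

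**Discussion:** In the Gaussian model the lower bounds hold even when the rule is known. In both models the upper bounds are attained by spectral estimators that do not know it.

**Conclusions:** Uniform sampling permits consistent imputation in the Gaussian model for every $\gamma>0$. Selection on the signal raises the threshold to $2/3$, and selection on the recorded values raises it to $4/5$.

## 1 Background and Significance

When health records from several sources are merged, some patients have every feature recorded and the rest have only a shared subset. Tan et al. (2025) proposed Macomss to impute the resulting missing block in the presence of noise and sporadic gaps. Suppose $m_1$ rows and $m_2$ columns of a $p_1\times p_2$ matrix are drawn uniformly, and each of their entries is recorded with probability at least $\theta$. For fixed rank, and under incoherence and a singular value gap, they bound the squared error by $p_1p_2/\{\theta(m_1\wedge m_2)\}$ up to a logarithm.

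A complete work-up is seldom assigned by lottery. Tan et al. therefore run an experiment in which the incomplete rows are those of largest norm. They find little loss of accuracy, and leave data missing not at random (MNAR) as an open direction.

Earlier guarantees for nonrandom blocks require the observed rows and columns to be informative. Cai, Cai and Zhang (2016) state their bounds through the least singular values of submatrices of the singular vectors. Bai and Ng (2021) and Agarwal et al. (2023) allow the pattern to be related to the latent factors, under conditions on the observed blocks. Yan and Wainwright (2024) obtain instance-optimal entrywise bounds for a fixed pattern with well-conditioned blocks. Arkhangelsky and Hirshberg (2023) allow selection on past shocks, and give sufficient conditions for synthetic control to estimate an average effect. Worst-case conditioning of row subsets is studied in frame theory (Fickus and Mixon, 2012; Wang, 2014). To our knowledge, none of this work determines the imputation risk when selection is unrestricted.

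## 2 Objective

We aim to find the exact price of removing uniform sampling from the theory of Macomss. We also separate the damage done by unrepresentative rows and columns from the damage done by selection on their measurement errors.

## 3 Materials and Methods

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. The symbols $\sigma_k$, ${}^+$ and $\circ$ denote the $k$th largest singular value, the pseudoinverse and the entrywise product. $D_x$ is the diagonal matrix with diagonal $x$. Subscripts select submatrices, with $\bullet$ standing for all indices.

### 3.1 Matrix Completion with Selected Rows and Columns

Let $Y=A+Z\in\mathbb R^{p_1\times p_2}$, where $A$ has fixed, known rank $r$ and $Z$ is noise. A *selection rule* is a possibly randomized choice of a set $S$ of $m_1$ rows and a set $T$ of $m_2$ columns. We consider two classes:

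- $\mathcal S_0$ contains the *noise-blind* rules, which may depend on $A$ and its latent factors.
- $\mathcal S_*$ contains all rules, which may also depend on $Z$.

After selection, an independent mask with entries $M_{ij}\sim\mathrm{Bernoulli}(\Theta_{ij})$ is drawn. We observe $S$, $T$, and $(M_{ij},M_{ij}Y_{ij})$ whenever $i\in S$ or $j\in T$. Put
$$p=p_1\vee p_2,\qquad \underline m=m_1\wedge m_2,\qquad \overline m=m_1\vee m_2,\qquad \kappa_l=p_l/m_l .$$
We assume $p_1\wedge p_2\ge2\overline m$ throughout.

### 3.2 Algorithm

**Step 1 (Missingness parameters).** Let $W=M\circ Y$ on the observed rows and columns. Factor the rank-one estimate of $\Theta$ as
$$\hat\alpha_i\hat\beta_j=\Big(\sum_{j'\in T}M_{ij'}\Big)\Big(\sum_{i'\in S}M_{i'j}\Big)\Big/\sum_{i'\in S,\,j'\in T}M_{i'j'} .$$

**Step 2 (Rotation).** Given $q_1,q_2\le r$, let $\hat U$ hold the leading $q_1$ left singular vectors of $W_{ST^c}$. Let $\hat V$ hold the leading $q_2$ right singular vectors of $W_{S^cT}$. Put $s_1=\sigma_{q_1}(W_{ST^c})$, $s_2=\sigma_{q_2}(W_{S^cT})$, and
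$$H_{\rm c}=D_{\hat\alpha}^{-1}W_{\bullet T}\hat V,\qquad H_{\rm r}=\hat U^\top W_{S\bullet}D_{\hat\beta}^{-1},\qquad H_0=\hat U^\top W_{ST}\hat V .$$

**Step 3 (Full recovery).** With $q_1=q_2=r$, set $\hat A=H_{\rm c}H_0^{-1}H_{\rm r}$. On the missing block this is the Macomss formula, with the true rank supplied and the rescaling moved after the rotation.

**Step 4 (Partial recovery in the Gaussian model).** When some factors must be given up, invert the side blocks instead of the corner:
$$\check A=p_1p_2\,(H_{\rm r}^+H_0H_{\rm c}^+)^\top .$$
Reset $\check A$ to zero if $\|\check A\|_F^2>2rp_1p_2$. The ranks are set by the exponents $a_1,a_2,a$ of Condition 3 in Part A. For $\mathcal S_0$, take $q_l=r-\lfloor a_l\rfloor$. For $\mathcal S_*$, maximize $s_1s_2$ subject to $q_1+q_2=2r-\lfloor a\rfloor$. If the prescribed $q_1+q_2$ is at most $r$, set $\check A=0$.

Either estimator is set to zero if a division or inversion fails. Step 4 rests on a known CUR identity for the pseudoinverse (Hamm and Huang, 2020).

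## 4 Results

Formal conditions and statements, including rectangular matrices, are in Part A.

### 4.1 Results for the Gaussian Factor Model

Let $A=UV^\top$, where $U$, $V$ and $Z$ have independent standard Gaussian entries, and let the sporadic rate be constant. Each factor contributes $1$ to the variance of an entry, so the mean squared error per entry counts lost factors.

For $p_1=p_2=p$ and $m_1=m_2=\lfloor p^\gamma\rfloor$, the optimal error under the worst rule has the following limits, each capped at $r$.

| $\gamma$ | $(\frac45,1)$ | $(\frac23,\frac45)$ | $(\frac47,\frac23)$ | $(\frac12,\frac47)$ | $(\frac49,\frac12)$ |
|---|---|---|---|---|---|
| Noise-blind rules | 0 | 0 | 2 | 2 | 4 |
| All rules | 0 | 1 | 2 | 3 | 4 |

For $r=1$ the damaging rule is a logistic model. Let $T$ be the features with the smallest absolute loadings. Flag patient $i$ with probability
$$\Big\{1+\exp\Big(2\sum_{j\in T}A_{ij}Y_{ij}\Big)\Big\}^{-1},$$
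and fully examine the first $m_1$ flagged patients. This rule favors patients whose initial tests disagree with their true state. When $\gamma<4/5$, enough patients are flagged with probability tending to one. The posterior distribution of the missing block is then exactly symmetric about zero.

### 4.2 Results for Minimax Rates

For bounded matrices of rank $r\ge2$ with regular singular subspaces, the minimax rates for truncated squared error over $\mathcal S_0$ and $\mathcal S_*$ are
$$\Delta_0^2=\frac{\kappa_1^3p_2+\kappa_2^3p_1}{\theta},\qquad \Delta_*^2=\Delta_0^2+\kappa_1^3\kappa_2^3\,\overline m, \tag{1}$$
each capped at the truncation level. The rate under uniform sampling is $(\kappa_1p_2+\kappa_2p_1)/\theta$, up to a logarithm. Thus selection on the signal cubes each $\kappa_l$, and selection on the noise adds a product term. In the square case with constant $\theta$, the error per entry rises from $1/m$ to $p^2/m^3$ and then to $p^4/m^5$.

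## 5 Discussion

When $\kappa_1$ and $\kappa_2$ are bounded, both rates in (1) have the order of the uniform-sampling rate. This agrees with the MNAR experiment of Tan et al., in which 40% of the rows are complete. Our lower bounds show that this robustness cannot extend, for any estimator, to a vanishing observed fraction.

Several limitations remain. Constants depend on the rank. The exact limits use Gaussian factors of equal strength, and we do not treat the exponents at which the limit jumps. The sporadic mask is independent of the data, so only the structured missingness is MNAR.

## 6 Conclusion

In the Gaussian factor model, worst-case selection of rows and columns erases a whole number of factors. Away from the jump points, that number is determined by the dimensions and by whether the rule can see the noise.

## A Theoretical Framework

Fix $L\ge2$. Constants $c,C>0$ depend only on $r$ and $L$, and may change from line to line.

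**Condition 1 (Noise).** The $Z_{ij}$ are centered, independent of each other and of the signal, and have sub-Gaussian norm at most $L$.

**Condition 2 (Sporadic missingness).** The $M_{ij}$ are independent of each other and of everything else. Moreover $\operatorname{rank}\Theta=1$, $\theta\le\Theta_{ij}\le L\theta$, and $\theta\underline m\ge C_0\log^2p$ for a sufficiently large $C_0=C_0(r,L)$.

**Condition 3 (Gaussian factors).** $A=UV^\top$, where $U\in\mathbb R^{p_1\times r}$ and $V\in\mathbb R^{p_2\times r}$ have independent $N(0,1)$ entries. The rate $\theta$ is fixed, the dimensions diverge, and the limits
$$a_l=\lim\frac{2\log\kappa_l}{\log m_l}\quad(l=1,2),\qquad a=\lim\frac{2\log(\kappa_1\kappa_2)}{\log\underline m}$$
are finite, positive and not integers. Define
$$k_0=\min\{r,\lfloor a_1\rfloor+\lfloor a_2\rfloor\},\qquad k_*=\min\{r,\lfloor a\rfloor\}.$$

Under Condition 3, each of $\underline m,\kappa_1,\kappa_2$ is eventually at least a fixed positive power of $p$.

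For deterministic matrices, call a subspace of $\mathbb R^n$ *$L$-regular* if every unit vector $x$ in it and every interval $J$ satisfy
$$\sqrt n\,\|x\|_\infty\le L,\qquad \#\{i:\sqrt n\,x_i\in J\}\le L(n|J|+\log p).$$
The first inequality is incoherence. The second says that the coordinates have a bounded density. Let $\mathcal A(\lambda,L)$ be the set of rank-$r$ matrices with $\sigma_r(A)\ge\lambda$, $\|A\|_\infty\le L$, and $L$-regular row and column spaces. For example, if $U$ and $V$ have independent $\mathrm{Unif}[-1,1]$ entries and $L$ is large, then $UV^\top\in\mathcal A(c\sqrt{p_1p_2},L)$ with probability tending to one, by (F3) below applied to slabs.

**Theorem 1 (Upper bound).** *Assume Conditions 1 and 2, and let $\diamond\in\{0,*\}$.*

*(a) Under Condition 3, the estimator of Step 4 satisfies*
$$\limsup\ \sup_{\mathcal S_\diamond}\ \frac{\mathbb E\|\check A-A\|_F^2}{p_1p_2}\le k_\diamond .$$

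*(b) The estimator of Step 3 satisfies*
$$\sup_{A\in\mathcal A(\lambda,L)}\ \sup_{\mathcal S_\diamond}\ \mathbb E\big[\|\hat A-A\|_F^2\wedge\lambda^2\big]\le C(\Delta_\diamond^2\wedge\lambda^2).$$

**Theorem 2 (Lower bound).** *Assume Conditions 1 and 2 with $N(0,1)$ noise and known $\Theta$, and let $\diamond\in\{0,*\}$. The infima below are over all estimators.*

*(a) Under Condition 3, there is a sequence of rules in $\mathcal S_\diamond$, which the estimator may know, such that*
$$\liminf\ \inf_{\bar A}\ \frac{\mathbb E\|\bar A-A\|_F^2}{p_1p_2}\ge k_\diamond .$$

*(b) Let $r\ge2$. For any $A\in\mathcal A(2\lambda,L)$, put $\mathcal N(A)=\{A'\in\mathcal A(\lambda,4L^3):\|A'-A\|\le\lambda\}$. Then*
$$\inf_{\bar A}\ \sup_{A'\in\mathcal N(A)}\ \sup_{\mathcal S_\diamond}\ \mathbb E\big[\|\bar A-A'\|^2\wedge\lambda^2\big]\ge c(\Delta_\diamond^2\wedge\lambda^2).$$

**Remark 1.** Parts (a) identify the limiting risk exactly. Parts (b) match in both the spectral and Frobenius norms, with no logarithmic gap. The lower bound in (b) holds near every matrix of the class, among alternatives that are equally regular up to constants.

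## B Proofs

We use three published facts.

**(F1)** For fixed index sets $I,J$ and all $t\ge0$, we have $\mathbb P\{\|Z_{IJ}\|>C(\sqrt{|I|}+\sqrt{|J|}+t)\}\le2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).

**(F2)** Let $X$ have dimensions at most $p$ and independent centered entries bounded by $b$. If the variances in each row and each column sum to at most $v$, then $\mathbb E\|X\|^2\le C(v+b^2\log p)$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation).

**(F3)** Take $n$ independent points with law $\mu$ and a class of sets of VC dimension $d$. With probability at least $1-1/n$, every set $E$ in the class contains at most $2n\mu(E)+Cd\log n$ points. This follows from the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1).

### B.1 Proof of Theorem 1

Both estimators are unchanged if $W$ and $\hat\alpha\hat\beta^\top$ are divided by $\theta$. Neither depends on how $\hat\alpha\hat\beta^\top$ is factored. Write $\Theta=\theta\alpha\beta^\top$ with $1\le\alpha_i,\beta_j\le L$. We may therefore take
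$$W=M\circ Y/\theta,\qquad \hat\alpha_i=\alpha_i\rho_i/\rho_0,\qquad \hat\beta_j=\beta_j\rho'_j .$$
Here $\rho_i,\rho_j',\rho_0$ are the three counts in Step 1, each divided by its mean given $(S,T)$. Each ratio has variance at most $1/(\theta\underline m)$. By Chernoff's bound, it differs from $1$ by more than $t\le1$ with probability at most $2e^{-\theta\underline mt^2/3}$.

Decompose $W=B+N$, where
$$B=D_\alpha AD_\beta,\qquad N=D_\alpha ZD_\beta+X,\qquad X=(M-\Theta)\circ Y/\theta .$$
Put $\tilde A=D_{\hat\alpha}^{-1}BD_{\hat\beta}^{-1}$, so that $\tilde A_{ij}=A_{ij}\rho_0/(\rho_i\rho_j')$.

For a block $I\times J$ determined by $(S,T)$, let $v_{IJ}$ be the largest squared norm of a row or column of $Y_{IJ}$. By (F2),
$$\mathbb E\big[\|X_{IJ}\|^2\mid Y,S,T\big]\le C\big(v_{IJ}/\theta+\|Y\|_\infty^2\log p/\theta^2\big). \tag{2}$$

The matrices $\hat U,\hat V$ do not use the corner $S\times T$. Given $Y,S,T$ and the mask outside the corner, the entries of $X_{ST}$ are independent and centered. For a noise-blind rule, the same holds for $N_{ST}$ given $A,S,T$ and all data outside the corner. Summing variances gives
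$$\mathbb E\|\hat U^\top X_{ST}\hat V\|_F^2\le C\,\mathbb E\|Y\|_\infty^2/\theta\quad\text{for rules in }\mathcal S_*, \tag{3}$$
$$\mathbb E\|\hat U^\top N_{ST}\hat V\|_F^2\le C(1+\mathbb E\|A\|_\infty^2)/\theta\quad\text{for rules in }\mathcal S_0. \tag{4}$$

#### Part (a)

The zero estimator has normalized risk $r$, so assume $k_\diamond<r$. Write $\lessapprox$ for inequality up to a power of $\log p$. All bounds below hold with probability tending to one, uniformly over rules.

*(Step 1: noise.)* We have $\|A\|_\infty,\|Y\|_\infty\lessapprox1$. Apply (F1) with a union bound over at most $p^{m_1+m_2}$ pairs $(S,T)$, and apply Markov's inequality to (2). This gives
$$\|N_{S\bullet}\|\lessapprox\sqrt{p_2},\qquad\|N_{\bullet T}\|\lessapprox\sqrt{p_1},\qquad\|N_{ST}\|\lessapprox\sqrt{\overline m}. \tag{5}$$
For noise-blind rules, (4) also gives $\|\hat U^\top N_{ST}\hat V\|\lessapprox1$.

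*(Step 2: the retained directions dominate the noise.)* We claim that
$$\frac{\|N_{S\bullet}\|}{s_1}+\frac{\|N_{\bullet T}\|}{s_2}+\frac{\sqrt{p_1p_2}\,\|\hat U^\top N_{ST}\hat V\|}{s_1s_2}=o(1). \tag{6}$$

Let $\epsilon_0\le\dots\le\epsilon_{r-1}$ and $\eta_0\le\dots\le\eta_{r-1}$ be the singular values of $U_S/\sqrt{m_1}$ and $V_T/\sqrt{m_2}$. All are $\lessapprox1$, since all rows of $U$ and $V$ have norm $\lessapprox1$. Lemma 1 then gives, for every $k<r$,
$$\epsilon_0\cdots\epsilon_k\gtrapprox\kappa_1^{-1},\qquad\eta_0\cdots\eta_k\gtrapprox\kappa_2^{-1}. \tag{7}$$
Since $\|V_T\|^2\lessapprox m_2$, we have $V_{T^c}^\top V_{T^c}=p_2(I+o(1))$, and likewise for $U_{S^c}$. Hence
$$\sigma_{r-k}(B_{ST^c})\asymp\sqrt{m_1p_2}\,\epsilon_k,\qquad\sigma_{r-k}(B_{S^cT})\asymp\sqrt{m_2p_1}\,\eta_k .$$

For $\mathcal S_0$, take $k=\lfloor a_1\rfloor$. As $k+1>a_1$, (7) gives $\epsilon_k\gtrapprox\kappa_1^{-1/(k+1)}\ge p^\delta/\sqrt{m_1}$ for some fixed $\delta>0$. By (5) and Weyl's inequality, $s_1\gtrapprox p^\delta\sqrt{p_2}$. Symmetrically, decreasing $\delta$ if needed, $s_2\gtrapprox p^\delta\sqrt{p_1}$. Now (6) follows from Step 1.

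For $\mathcal S_*$, take $k=\lfloor a\rfloor$. By (7), $\prod_{l=0}^k\epsilon_l\eta_{k-l}\gtrapprox(\kappa_1\kappa_2)^{-1}$. As $k+1>a$, some $l$ satisfies
$$\epsilon_l\eta_{k-l}\gtrapprox p^\delta/\sqrt{\underline m}$$
for a fixed $\delta>0$. Each of the two factors obeys the same lower bound, because the other is $\lessapprox1$. By (5) and Weyl's inequality, the choice $(q_1,q_2)=(r-l,r-k+l)$ gives
$$s_1s_2\gtrapprox p^\delta\sqrt{p_1p_2\overline m}.$$
The maximizing choice satisfies this too. We always have $s_1\lessapprox\sqrt{m_1p_2}$ and $s_2\lessapprox\sqrt{m_2p_1}$. Therefore $s_1\gtrapprox p^\delta\sqrt{p_2}$ and $s_2\gtrapprox p^\delta\sqrt{p_1}$, and (6) follows from (5).

*(Step 3: the estimator is nearly a two-sided projection.)* The ratios $\rho$ tend to $1$ uniformly, so $\|\tilde A-A\|=o(\sqrt{p_1p_2})$. The $r$ nonzero singular values of $\tilde A$ are thus $(1+o(1))\sqrt{p_1p_2}$, and
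$$p_1p_2(\tilde A^+)^\top=\tilde A+o(\sqrt{p_1p_2}).$$
Error terms here are in spectral norm. They have bounded rank, so the same estimates hold in Frobenius norm.

Define $\bar H_{\rm c},\bar H_{\rm r},\bar H_0$ by replacing $W$ with $B$ and keeping $\hat U,\hat V$. For suitable matrices $\Omega_1,\Omega_2$, these equal $\tilde A\Omega_2$, $\Omega_1^\top\tilde A$ and $\Omega_1^\top\tilde A\Omega_2$. Hence $\bar H_0=\bar H_{\rm r}\tilde A^+\bar H_{\rm c}$.

Restricting to the side blocks shows that $\sigma_{q_1}(H_{\rm r})\ge cs_1$ and $\sigma_{q_2}(H_{\rm c})\ge cs_2$. So $P_{\rm r}=H_{\rm r}^+H_{\rm r}$ and $P_{\rm c}=H_{\rm c}H_{\rm c}^+$ are orthogonal projections of ranks $q_1$ and $q_2$. By (6),
$$H_{\rm r}^+\bar H_{\rm r}=P_{\rm r}+o(1),\qquad\bar H_{\rm c}H_{\rm c}^+=P_{\rm c}+o(1),\qquad \sqrt{p_1p_2}\,H_{\rm r}^+(H_0-\bar H_0)H_{\rm c}^+=o(1).$$
It follows that $\check A=P_{\rm c}\tilde AP_{\rm r}+o(\sqrt{p_1p_2})$. In particular, the reset to zero is not triggered.

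The range of $\bar H_{\rm c}H_{\rm c}^+$ lies in the column space of $\tilde A$, so $\|P_{\rm c}\tilde A\|_F^2=(q_2+o(1))p_1p_2$. Similarly $\|\tilde AP_{\rm r}\|_F^2=(q_1+o(1))p_1p_2$. By orthogonality,
$$\|\tilde A-P_{\rm c}\tilde AP_{\rm r}\|_F^2\le\|(I-P_{\rm c})\tilde A\|_F^2+\|\tilde A(I-P_{\rm r})\|_F^2=(2r-q_1-q_2+o(1))p_1p_2,$$
and $2r-q_1-q_2=k_\diamond$. Because of the reset, $\|\check A-A\|_F^2/(p_1p_2)$ has a bounded second moment. The exceptional event therefore contributes $o(1)$ to its mean. ∎

#### Part (b)

We may assume $\Delta_\diamond\le\lambda$. Note that $\lambda\le\|A\|_F\le L\sqrt{p_1p_2}$.

*(Step 1: reduction to three noise terms.)* Take $h_1,h_2$ from Lemma 2, and take $g_0,g_1,g_2,e$ from Lemma 3 applied to $B$. The column space of $B$ is the image under $D_\alpha$ of that of $A$, and similarly for rows. Hence $g_l\le L\kappa_l^{3/2}/h_l$ for $l=1,2$, and $g_0\le C$ by Lemma 2(i).

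If $e\le\sigma_r(B)/(8g_0)$, Lemma 3 applies. Otherwise $\lambda\le\sigma_r(B)\le8g_0e$. In either case,
$$\|\hat B-B\|\wedge\lambda\le Ce .$$

*(Step 2: side blocks.)* We have $v_{S\bullet}\le2L^2p_2+2\|Z_{S\bullet}\|^2$ and $\mathbb E\|Y\|_\infty^2\le C\log p$. By (2), Lemma 2 and Condition 2,
$$\mathbb E\,g_1^2\|N_{S\bullet}\|^2\le C\kappa_1^3\big(p_2/\theta+\log^2p/\theta^2\big)\le C\kappa_1^3p_2/\theta .$$
The bound for $N_{\bullet T}$ is symmetric.

*(Step 3: corner.)* For $\mathcal S_0$, (4) bounds $\mathbb E\,g_1^2g_2^2\|\hat U^\top N_{ST}\hat V\|^2$ by $C\kappa_1^3\kappa_2^3/\theta$. The inequality $\Delta_0^2\le L^2p_1p_2$ implies $\kappa_2^3\le L^2p_2$, so this is at most $C\Delta_0^2$.

For $\mathcal S_*$, Lemma 2(ii) and (3) give the bound $C\kappa_1^3\kappa_2^3(\overline m+\log p/\theta)\le C\Delta_*^2$. Thus $\mathbb Ee^2\le C\Delta_\diamond^2$ in both cases.

*(Step 4: rescaling.)* Let $\mathcal E$ be the event that all ratios $\rho$ lie in $[1/2,2]$. Its complement has probability at most $p^{-2}$, so it contributes at most $L^2$ to the risk. On $\mathcal E$, we have $\|\hat A-\tilde A\|\le8\|\hat B-B\|$. The variance bound for the ratios gives
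$$\mathbb E\big[\|\tilde A-A\|_F^2\,1_{\mathcal E}\big]\le Cp_1p_2/(\theta\underline m)\le C\Delta_0^2 .$$
Since $\operatorname{rank}(\hat A-A)\le2r$, the Frobenius bound follows. ∎

### B.2 Proof of Theorem 2

The noise-dependent rules use the acceptance probability of Barker (1965). If a draw from a density $f$ is accepted with probability $f'/(f+f')$, the accepted draw has subdensity $ff'/(f+f')$, which is symmetric in $f$ and $f'$. Matching two laws by selective deletion is a familiar MNAR device; see Ma et al. (2024). Here we must also match the law of the rejected rows, because they remain visible on $T$.

For two Gaussian densities with identity covariance and means at distance $\delta$,
$$\int\frac{ff'}{f+f'}\ge\frac12\int f\wedge f'=\Phi(-\delta/2), \tag{8}$$
where $\Phi$ is the standard normal distribution function.

#### Part (a)

Assume $k_\diamond\ge1$. We may reveal all of $Y$ on the selected rows and columns. We use the following consequence of Chebyshev's inequality. If $m\to\infty$ and $m/n\to0$, the $m$ shortest of $n$ independent standard Gaussian vectors in $\mathbb R^k$ have length at most $C(m/n)^{1/k}$, with probability tending to one.

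*(Step 1: noise-blind rules.)* Write $k_0=k_1+k_2$ with $0\le k_l\le\lfloor a_l\rfloor$. Choose disjoint groups of $k_1$ and $k_2$ factors, marked by superscripts $(1)$ and $(2)$. Let $S$ index the $m_1$ shortest vectors $u_i^{(1)}$, and let $T$ index the $m_2$ shortest vectors $v_j^{(2)}$. Use a fixed set if a group is empty. Since $k_l<a_l$, for nonempty groups we have, with probability tending to one,
$$\|U_S^{(1)}\|^2\le Cm_1\kappa_1^{-2/k_1}\to0,\qquad\|V_T^{(2)}\|^2\le Cm_2\kappa_2^{-2/k_2}\to0 .$$

In the manner of Yan and Wainwright (2024), reveal all factor coordinates except $v_j^{(1)}$ for $j\notin T$ and $u_i^{(2)}$ for $i\notin S$. These hidden vectors do not affect selection, and each enters the data through its own Gaussian linear regression. Their posteriors are independent, with covariance matrices
$$(I+U_S^{(1)\top}U_S^{(1)})^{-1}\quad\text{and}\quad(I+V_T^{(2)\top}V_T^{(2)})^{-1},$$
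both of which are $I+o(1)$. With probability tending to one, the total posterior variance of the missing block is therefore
$$(1-o(1))\sum_{i\notin S,\,j\notin T}\big(\|u_i^{(1)}\|^2+\|v_j^{(2)}\|^2\big)=(k_0+o(1))p_1p_2 .$$
This proves the claim for $\mathcal S_0$.

*(Step 2: a noise-dependent rule.)* By symmetry, assume $m_2\le m_1$. Put $k=k_*$, and split $u_i=(u_i',u_i'')$ and $v_j=(v_j',v_j'')$ with $u_i',v_j'\in\mathbb R^k$. Let $T$ index the $m_2$ shortest $v_j'$. Let $f_i^\pm$ be the density of $N(\pm V_T'u_i'+V_T''u_i'',I)$, evaluated at $Y_{iT}$. The true density is $f_i^+$.

Flag the rows independently, row $i$ with probability $f_i^-/(f_i^++f_i^-)$, and let $F$ be the flagged set. Take $S$ to be the first $m_1$ elements of $F$, or a fixed set if $|F|<m_1$.

With probability tending to one, $\|V_T'\|\le b:=C\sqrt{m_2}\,\kappa_2^{-1/k}$. Given such a $V$, the flags are independent and identically distributed. By (8), a row with $\|u_i'\|\le1/b$ is flagged with probability at least $\Phi(-1)$. Thus $|F|$ is binomial with mean at least
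$$cp_1\min(1,b^{-k})\ge cm_1\min\big(\kappa_1,\ \kappa_1\kappa_2m_2^{-k/2}\big).$$
The minimum diverges because $k<a$. Hence $\mathbb P(|F|\ge m_1)\to1$.

*(Step 3: an exact symmetry.)* Reveal $\mathcal D=(T,F,Y_{\bullet T},Y_{ST^c})$, and write $\phi$ for standard Gaussian densities. On $\{|F|\ge m_1\}$, the joint density of $(U,V,\mathcal D)$ is
$$\phi(U)\phi(V)\,1\{T=T(V)\}\prod_{i\in F}\frac{f_i^+f_i^-}{f_i^++f_i^-}\ \prod_{i\notin F}\frac{(f_i^+)^2}{f_i^++f_i^-}\ \prod_{i\in S,\,j\notin T}\phi(Y_{ij}-u_i^\top v_j).$$

Keep $\mathcal D$ fixed, and change the signs of $u_i'$ for $i\in S$ and of $v_j'$ for $j\notin T$. This preserves the prior, the set $T(V)$ and the last product. It swaps $f_i^+$ with $f_i^-$ for $i\in S\subseteq F$, and leaves them unchanged for all other rows. The posterior is therefore invariant under this sign change.

The sign change moves the missing block by $-2U'_{S^c}V_{T^c}'^\top$. By the parallelogram law, every estimator satisfies
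$$\mathbb E\|\bar A-A\|_F^2\ge\mathbb E\big[1\{|F|\ge m_1\}\,\|U'_{S^c}V_{T^c}'^\top\|_F^2\big]\ge(k_*-o(1))p_1p_2 .$$
The last step uses $U_{S^c}^\top U_{S^c}/p_1\to I$ and $V_{T^c}^\top V_{T^c}/p_2\to I$ in probability. ∎

#### Part (b)

Now let $A=U\Sigma V^\top$ be the singular value decomposition, with rows $u_i^\top$ of $U$ and $v_j^\top$ of $V$. In each construction, $c$ is small enough that $t\le\lambda/10$.

*(Step 1: the term $\Delta_0^2$.)* By Lemma 4, there are a unit vector $x=Uw$ and a set $S$ of size $m_1$ with $\|x_S\|^2\le4\pi^2\kappa_1^{-3}$. Select this $S$ and any fixed $T$. For $\xi\in\{0,1\}^{p_2}$ supported on $T^c$, put
$$A^\xi=A+\frac{t}{\sqrt{p_2}}\,x\xi^\top,\qquad t=c\min\Big\{\lambda,\sqrt{\kappa_1^3p_2/\theta}\Big\}.$$
Changing one $\xi_j$ affects only the observations in $S\times\{j\}$. The Kullback–Leibler divergence is at most $L\theta t^2\|x_S\|^2/(2p_2)\le1/2$. By Pinsker's inequality and Assouad's lemma, any estimator of $\xi$ has worst-case expected Hamming error at least $|T^c|/4\ge p_2/8$.

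Given $\bar A$, let $\hat\xi$ minimize $\|\bar A-A^{\hat\xi}\|$. Then
$$\|\bar A-A^\xi\|^2\wedge\lambda^2\ge\tfrac14\|A^{\hat\xi}-A^\xi\|^2=\frac{t^2}{4p_2}\|\hat\xi-\xi\|^2 .$$
The risk is thus at least $t^2/32$. Transposing gives the other term of $\Delta_0^2$.

*(Step 2: two families for the term $\kappa_1^3\kappa_2^3m_1$.)* If $\kappa_1<56$, this term is at most $C\kappa_2^3p_1\le C\Delta_0^2$, and Step 1 suffices. Assume $\kappa_1\ge56$.

Lemma 4 gives unit vectors $x=Uw$ and $y=Vw'$ with the following property. If $S_0$ indexes the $28m_1$ smallest $|x_i|$ and $T$ indexes the $m_2$ smallest $|y_j|$, then
$$\max_{i\in S_0}|x_i|\,\|y_T\|\le C\big(\kappa_1^3\kappa_2^3m_1\big)^{-1/2},\qquad\|x_{S_0^c}\|^2\ge\tfrac12,\qquad\|y_{T^c}\|^2\ge\tfrac12 .$$
Put $t=c\min\{\lambda,(\kappa_1^3\kappa_2^3m_1)^{1/2}\}$ and $\Sigma_t=\Sigma+tww'^\top$.

For $\xi\in\{0,1\}^{p_1}$ supported on $S_0$, obtain $A^{0,\xi}$ from $U\Sigma V^\top$ by replacing $u_i^\top$ with $u_i^\top\Sigma_t\Sigma^{-1}$ whenever $\xi_i=1$. Obtain $A^{1,\xi}$ by also replacing $v_j$ with $\Sigma_t^{-1}\Sigma v_j$ for $j\notin T$. The Sherman–Morrison formula gives $\Sigma\Sigma_t^{-1}\Sigma=\Sigma-t'ww'^\top$, where $t'=t/(1+tw'^\top\Sigma^{-1}w)\in[t/2,2t]$. Therefore
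$$A^{d,\xi}_{ij}=\begin{cases}A_{ij}+\xi_i\,t\,x_iy_j,& d=0\text{ or }j\in T,\\ A_{ij}-(1-\xi_i)\,t'x_iy_j,& d=1\text{ and }j\notin T.\end{cases} \tag{9}$$
Restricting to $S_0^c\times T^c$ shows that $\|A^{0,\xi}-A^{1,\xi'}\|\ge t/4$ for all $\xi,\xi'$.

*(Step 3: rules that confuse the families.)* For $i\in S_0$ and $z\in\{0,1\}$, let $f_{i,z}$ be the density of $N(A_{iT}+ztx_iy_T,I)$. The two means are at distance at most $1$.

Under $A^{d,\xi}$, select the columns $T$, and flag each $i\in S_0$ independently with probability
$$1\{\xi_i=d\}\,\frac{f_{i,1-d}(Y_{iT})}{f_{i,0}(Y_{iT})+f_{i,1}(Y_{iT})}.$$
Let $F$ be the flagged set. Take $S$ to be its first $m_1$ elements, or a fixed set if $|F|<m_1$.

Give the $\xi_i$, $i\in S_0$, independent fair priors. The following three facts hold for both values of $d$:

- For $i\in S_0$, the vector $Y_{iT}$ has density $(f_{i,0}+f_{i,1})/2$. For other rows it has law $N(A_{iT},I)$.
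- The subdensity of $Y_{iT}$ on the event $\{i\in F\}$ is $\frac12f_{i,0}f_{i,1}/(f_{i,0}+f_{i,1})$.
- By (9), a flagged row satisfies $Y_{iT^c}=A_{iT^c}+Z_{iT^c}$, and $Z_{iT^c}$ is independent of the flags and of $Y_{\bullet T}$.

Rows are independent, so the law of $(Y_{\bullet T},F,Y_{FT^c})$ does not depend on $d$.

By (8), each row of $S_0$ is flagged with probability at least $\Phi(-1/2)/2>1/7$. Thus $\mathbb E|F|\ge4m_1$, and Chebyshev's inequality gives $\mathbb P(|F|<m_1)\le1/2$. When $|F|\ge m_1$, the data are a function of the triple above and the independent mask. The two mixture laws of the data are therefore within total variation distance $1/2$.

By Le Cam's two-point argument, under one of the mixtures the error is at least $t/8$ with probability at least $1/4$. The risk is thus at least $t^2/256$. Transposing gives the term $\kappa_1^3\kappa_2^3m_2$.

*(Step 4: the alternatives lie in $\mathcal N(A)$.)* The matrix $A^\xi$ of Step 1 arises by adding $t\Sigma^{-1}w/\sqrt{p_2}$ to some of the $v_j$. Since $\sigma_r(A)\ge2\lambda$ and $t\le\lambda/10$, every change to $U$ or $V$ in Steps 1 and 2 satisfies the hypotheses of Lemma 5. Each alternative therefore has $4L$-regular row and column spaces, and $r$th singular value at least $(4/5)^2\,2\lambda\ge\lambda$. It lies within $3t\le\lambda$ of $A$ in spectral norm. Its entries differ from those of $A$ by at most $2tL^2/\sqrt{p_1p_2}\le L^3$. ∎

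## C Technical Lemmas

**Lemma 1.** *Under Condition 3, with probability tending to one, every $S$ of size $m_1$ satisfies $\det(U_S^\top U_S/m_1)^{1/2}\ge c/\kappa_1$. The analogous bound holds for $V$.*

*Proof.* The matrix $\Gamma=U_S^\top U_S/m_1$ is almost surely invertible, and $u_i^\top\Gamma^{-1}u_i$ has average $r$ over $i\in S$. So the ellipsoid $\{u:u^\top\Gamma^{-1}u\le2r\}$ contains at least $m_1/2$ rows of $U$. Its Gaussian measure is at most its volume, which is $C\sqrt{\det\Gamma}$. Ellipsoids in $\mathbb R^r$ form a VC class, so (F3) gives
$$m_1/2\le Cp_1\sqrt{\det\Gamma}+C\log p$$
for all $S$ at once. Since $\log p=o(m_1)$, the lemma follows. ∎

The next lemma shows that there are few badly conditioned sets, so a rule that chooses one has little freedom left to exploit the noise. It is a weighted union bound, in the spirit of Russo and Zou (2016).

**Lemma 2.** *Assume Conditions 1 and 2, and let $A\in\mathcal A(\lambda,L)$. Put $h_1(S)=\kappa_1^{3/2}\min_x\|x_S\|$, where $x$ ranges over unit vectors in the column space of $A$. Define $h_2(T)$ likewise from the row space. The following statements and their transposes hold.*

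*(i) For every such $x$ and every $I$ with $|I|\ge m_1$, we have $\|x_I\|^2\ge c(|I|/p_1)^3$. In particular, $h_1\ge c$.*

*(ii) We have*
$$\mathbb E\max_S\frac{\|Z_{S\bullet}\|^2}{h_1(S)^2}\le Cp_2,\qquad\mathbb E\max_{S,T}\frac{\|Z_{ST}\|^2}{h_1(S)^2h_2(T)^2}\le C\overline m .$$

*Proof.* (i) By regularity, at most $|I|/4+L\log p\le|I|/2$ coordinates satisfy $\sqrt{p_1}|x_i|\le|I|/(8Lp_1)$. Summing $x_i^2$ over the other indices of $I$ gives the claim.

(ii) Fix a unit vector $x$ in the column space, and put $\omega_i=(1+\kappa_1^2p_1x_i^2)^{-1}$. Each interval of length $1/\kappa_1$ contains at most $2Lm_1$ of the numbers $\sqrt{p_1}x_i$. Hence
$$\sum_i\omega_i\le4Lm_1\sum_{k\ge0}(1+k^2)^{-1}\le9Lm_1 .$$
By the inequality of arithmetic and geometric means,
$$\sum_{|S|=m_1}\big(1+\kappa_1^3\|x_S\|^2\big)^{-m_1}\le\sum_{|S|=m_1}\prod_{i\in S}\omega_i\le\frac{(9Lm_1)^{m_1}}{m_1!}\le C^{m_1}.$$

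Sum this over a $\kappa_1^{-3/2}$-net of unit vectors $x$, of size at most $(3\kappa_1^{3/2})^r\le e^{m_1}$. For each $S$, some net point satisfies $1+\kappa_1^3\|x_S\|^2\le1+(h_1(S)+1)^2\le Ch_1(S)^2$. So for a large constant $C_1$, the weights $Q_1(S)=(C_1h_1(S))^{-2m_1}$ sum to at most one. Define $Q_2(T)$ in the same way.

By (F1), $\mathbb E\exp(c\|Z_{ST}\|^2)\le e^{C\overline m}$ for fixed $S,T$. Jensen's inequality then shows that
$$\zeta=\log\Big(1+\sum_{S,T}Q_1(S)Q_2(T)e^{c\|Z_{ST}\|^2}\Big)$$
has mean at most $C\overline m$. For all $S,T$,
$$c\|Z_{ST}\|^2\le\zeta+2m_1\log(C_1h_1(S))+2m_2\log(C_1h_2(T)).$$
Divide by $h_1^2h_2^2$, and use that $h^{-2}$ and $h^{-2}\log(C_1h)$ are bounded for $h\ge c$. This proves the second bound. The first follows in the same way, using only $Q_1$ and $m_1\le p_2$. ∎

The next lemma is a version of the Schur complement perturbation bounds of Cai, Cai and Zhang (2016) and Tan et al. (2025). It keeps the corner noise in its rotated form.

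**Lemma 3.** *Let $W=B+N$, where $B=U\Sigma V^\top$ is a rank-$r$ singular value decomposition. Take $\hat U,\hat V$ from Step 2 of the algorithm with $q_1=q_2=r$. Suppose that*
$$g_1=1/\sigma_r(U_S),\qquad g_2=1/\sigma_r(V_T),\qquad g_0=1/\min\{\sigma_r(U_{S^c}),\sigma_r(V_{T^c})\}$$
*are finite, and put*
$$e=g_1\|N_{S\bullet}\|+g_2\|N_{\bullet T}\|+g_1g_2\|\hat U^\top N_{ST}\hat V\| .$$
*If $e\le\sigma_r(B)/(8g_0)$, then $\hat B=W_{\bullet T}\hat V(\hat U^\top W_{ST}\hat V)^{-1}\hat U^\top W_{S\bullet}$ exists and $\|\hat B-B\|\le36e$.*

*Proof.* We have $\sigma_r(B_{ST^c})\ge\sigma_r(B)/(g_0g_1)$ and
$$\|(I-\hat U\hat U^\top)B_{ST^c}\|\le\sigma_{r+1}(W_{ST^c})+\|N_{ST^c}\|\le2\|N_{S\bullet}\| .$$
So each unit vector in the column space of $U_S$ is within $1/4$ of the column space of $\hat U$. Hence $G_1=\hat U^\top U_S$ satisfies $\|G_1^{-1}\|\le2g_1$. Likewise $G_2=\hat V^\top V_T$ satisfies $\|G_2^{-1}\|\le2g_2$. We can therefore write
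$$W_{\bullet T}\hat V=(U\Sigma+E_1)G_2^\top,\quad\hat U^\top W_{S\bullet}=G_1(\Sigma V^\top+E_2),\quad\hat U^\top W_{ST}\hat V=G_1(\Sigma+E_0)G_2^\top,$$
with every $\|E_l\|\le4e$.

Put $\Sigma'=\Sigma+E_0$, $R_1=E_1-UE_0$ and $R_2=E_2-E_0V^\top$. Since $g_0\ge1$, we have $\sigma_r(\Sigma')\ge\sigma_r(B)/2$. Also $\|R_l\|\le8e$. The matrices $G_l$ cancel in $\hat B$, leaving
$$\hat B-B=UE_0V^\top+R_1V^\top+UR_2+R_1\Sigma'^{-1}R_2 .$$
Its norm is at most $20e+128e^2/\sigma_r(B)\le36e$. ∎

The following averaging argument is of the kind used to limit erasure-robust frames (Fickus and Mixon, 2012). It is the only place where $r\ge2$ is needed.

**Lemma 4.** *Let $1\le k\le n/2$. Every subspace of $\mathbb R^n$ of dimension at least two contains a unit vector $x$ with $|x_i|\le2\pi k\,n^{-3/2}$ for at least $k$ indices $i$.*

*Proof.* Take two orthonormal vectors in the subspace, and let $z_i\in\mathbb R^2$ collect their $i$th coordinates. Since $\sum_i\|z_i\|^2=2$, at least $n/2$ indices have $\|z_i\|\le2/\sqrt n$. For $w$ uniform on the unit circle,
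$$\mathbb P(|z_i^\top w|\le s\|z_i\|)\ge\min(1,2s/\pi).$$
With $s=\pi k/n$, the expected number of those indices that satisfy this inequality is at least $k$. Choose $w$ for which the number is at least $k$, and set $x_i=z_i^\top w$. ∎

**Lemma 5.** *Let $U\in\mathbb R^{n\times r}$ have orthonormal columns spanning an $L$-regular subspace. Form $U'$ by replacing $u_i$ with $Gu_i+f$ on some set of rows, where $\|G-I\|\le1/10$ and $\|f\|\le1/(10\sqrt n)$. Then $\sigma_r(U')\ge4/5$, and the column space of $U'$ is $4L$-regular.*

*Proof.* We have $\|U'-U\|\le1/5$, which gives the first claim. If $x=U'z$ is a unit vector, then $\|z\|$ and $\|G^\top z\|$ lie in $[1/2,2]$. On unchanged rows, $x$ agrees with $Uz$. On changed rows, it agrees with $UG^\top z$ shifted by the constant $f^\top z$. Applying regularity to these two vectors gives $\sqrt n\|x\|_\infty\le2L+1$ and
$$\#\{i:\sqrt n\,x_i\in J\}\le2L(2n|J|+\log p)\le4L(n|J|+\log p).\qquad∎$$
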